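\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\begin{document}

\title{A Short Existence Proof for a Nonlocal Spatial Ramsey Model on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Spatial versions of the growth model of \citet{ramsey} ask a central planner to
choose consumption at every place and time, while capital evolves according to a
parabolic equation (cf.\ \citealp{brito04}, \citealp{camacho}, or
\citealp{boucekkine}). In these works capital spreads by local diffusion.
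\citet{frerick} allow it to jump as well, and they let productivity grow at a rate
determined by the surrounding capital stock. A companion paper treats bounded
domains \citep{frerickb}.

The main result of \citet[Theorem~4.1]{frerick} is that the planner's problem on
the real line, with a finite time horizon, has a solution. Their argument has
several stages. States are constructed from a G\r{a}rding inequality, a Lipschitz
estimate and a contraction on short time intervals. Two a priori estimates follow.
The states are then shown to be bounded by a theorem of \citet{Ran}, under a
smallness condition on the data, and locally H\"older continuous by the regularity
theory of \citet{lady}. Finally, a compact embedding and tail estimates permit the
passage to the limit in the weak formulation. We know of no later proof. The usual
alternative for semilinear control problems rests on energy estimates and the
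Aubin--Lions lemma (cf.\ \citealp{casas} for bounded domains); on the line it needs
a localization in addition.

We give a proof that uses no energy estimate for the nonlinear equation, no H\"older
theory, no compact embedding and no Lipschitz estimate. It rests on two
observations. First, production is bounded pointwise by one fixed square integrable
function, whatever the capital stock may be. Second, in one space dimension the
value of the solution of the linear equation at a given point is a continuous affine
functional of the right-hand side in $L^2$. Weak convergence of right-hand sides
therefore gives \emph{pointwise} convergence of states, and dominated convergence
turns this into \emph{strong} convergence of production. This is
Lemma~\ref{key}. We apply it once to obtain a state for every control, and once
more to a minimizing sequence.

The result, Theorem~\ref{main}, contains the theorem of \citet{frerick}. It keeps
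their setting: the real line, a finite horizon, a bounded production function,
square integrable data, a concave utility, and a nonempty, bounded, closed and
convex set of controls in $L^2$. It drops the smallness condition and the H\"older
continuity of the initial capital, and the nonlinearities only have to be
continuous. Two short supplements at the end of Section~\ref{sec:state}, which the
main proof does not use, recover the uniqueness, boundedness and continuity of the
states under the original hypotheses.

The individual tools are known. Lemma~\ref{ratio} is due to \citet{frerick}, who
also treat the nonlinearity as a weakly convergent right-hand side, as in the
textbook of \citet{troltzsch}. Nonlocal diffusion equations are solved by Fourier
transform in \citet{chasseigne}, and Schauder's theorem is a standard way to handle
bounded nonlinearities (cf.\ \citealp{casas}). Testing weakly convergent controls
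against the square integrable one-dimensional heat kernel, which is what our second
observation amounts to, is familiar from large deviations for stochastic heat
equations (cf.\ \citealp{budhiraja}). Our contribution is to show that these
elementary facts suffice for the Ramsey problem.

\section{The Model}\label{sec:model}

Fix $T>0$ and write $Q:=\R^n\times(0,T)$. The control problem is posed for $n=1$;
we keep $n$ general where this costs nothing. The capital stock $k$ and the
consumption $c$ are linked by the capital accumulation equation
\begin{equation}\label{state}
k_t-\cL(k)+\delta k=\cP(k)-c\quad\text{on }Q,\qquad k(\cdot,0)=k_0 .
\end{equation}
Let $\Gamma_\nu(x):=(2\pi\nu^2)^{-n/2}\exp(-|x|^2/(2\nu^2))$, and let $*$ denote
convolution in space. Capital moves according to
\[
\cL(k):=\alpha\Delta k+\beta\,(\Gamma_\varepsilon*k-k),
\]
and production is given by
\[
\cP(k)(x,t):=A_0(x)\,e^{t\,r(k)(x,t)}\,p(k(x,t)),\qquad
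r(k):=\frac{\Gamma_\mu*\phi(k)}{\Gamma_\varepsilon*\phi(k)+\xi}.
\]
Here $A_0$ is the initial productivity, $p$ is the production function, and $r(k)$
is the endogenous growth rate of productivity. Throughout the paper,
\[
\alpha>0,\qquad \beta\ge0,\qquad \delta\in\R,\qquad 0<\mu\le\varepsilon,\qquad \xi\ge0,
\]
and $\phi:\R\to[0,\infty)$ is continuous with $\phi+\xi>0$ everywhere. This covers
both forms of $\cP$ displayed by \citet{frerick}: the one with $\xi>0$ in their
Section~2, and the one with $\xi=0$ and $\phi>0$ in their Section~4.

\begin{lemma}\label{ratio}
Wherever $\Gamma_\varepsilon*\phi(k)$ is finite, $r(k)$ has a positive denominator
and satisfies $0\le r(k)\le R:=(\varepsilon/\mu)^n$.
\end{lemma}

\begin{proof}
The denominator equals $\Gamma_\varepsilon*(\phi(k)+\xi)>0$, and $\mu\le\varepsilon$
gives $\Gamma_\mu\le R\,\Gamma_\varepsilon$.
\end{proof}

\section{Weak Solutions of the Capital Accumulation Equation}\label{sec:state}

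We begin with the linear problem
\begin{equation}\label{linear}
u_t-\cL(u)+\delta u=f\quad\text{on }Q,\qquad u(\cdot,0)=k_0 .
\end{equation}
We abbreviate $L^2:=L^2(\R^n)$, $H^s:=H^s(\R^n)$ and $u(t):=u(\cdot,t)$, and use the
customary space
\[
W(0,T):=\{u\in L^2(0,T;H^1):\ u_t\in L^2(0,T;H^{-1})\}\subset C([0,T];L^2).
\]

\begin{definition}
A weak solution of \eqref{linear} is a function $u\in W(0,T)$ with $u(0)=k_0$ that
satisfies the equation in $L^2(0,T;H^{-1})$. A weak solution of \eqref{state} is a
weak solution $k$ of \eqref{linear} with $f=\cP(k)-c$.
\end{definition}

Let $\hat v(\omega)$ be the unitary Fourier transform in space and put
$w:=1+|\omega|^2$, so that $\|v\|_{H^s}=\|w^{s/2}\hat v\|_{L^2}$. The operator
$\delta-\cL$ becomes multiplication by the real and even function
\[
m(\omega):=\alpha|\omega|^2+\beta\big(1-e^{-\varepsilon^2|\omega|^2/2}\big)+\delta .
\]
Since $m-\alpha w$ is bounded, we have, for $0\le t\le T$,
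\begin{equation}\label{symbol}
|m|\le Cw,\qquad e^{-tm}\le Ce^{-\alpha tw},\qquad
\int_0^T\big(e^{-sm}+e^{-2sm}\big)\,ds\le\frac Cw .
\end{equation}
Here and below, $C$ stands for constants that depend only on the fixed data of the
model.

\begin{lemma}\label{lin}
Let $k_0\in L^2$ and $f\in L^2(0,T;H^{-1})$.
\begin{itemize}
\item[(i)] Problem \eqref{linear} has exactly one weak solution. It is $u=z+Df$,
where
\[
\hat z(t):=e^{-tm}\,\hat k_0,\qquad
\widehat{Df}(t):=\int_0^t e^{-(t-s)m}\,\hat f(s)\,ds .
\]
\item[(ii)] We have $z\in C((0,T];H^1)$. If $f\in L^2(Q)$, then
$Df\in C([0,T];H^1)$ and
\begin{equation}\label{smooth}
\|Df(t)\|_{H^1}^2\le C\int_0^t\|f(s)\|_{L^2}^2\,ds\qquad\text{for all }t\in[0,T].
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ On each ball $K$ of frequencies $m$ is bounded, and \eqref{linear} reads
$\hat u_t+m\hat u=\hat f$, $\hat u(0)=\hat k_0$. This is a linear ordinary
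differential equation in $L^2(K)$, and the stated formula is its only solution. It
remains to check that $u=z+Df$ lies in $W(0,T)$. By \eqref{symbol} and Young's
inequality for convolutions in time,
\[
w\int_0^T|\hat u(\omega,t)|^2\,dt\le C\,|\hat k_0(\omega)|^2
+\frac Cw\int_0^T|\hat f(\omega,t)|^2\,dt .
\]
Integration over $\omega$ gives $u\in L^2(0,T;H^1)$. Then
$\hat u_t=\hat f-m\hat u$ and $|m|\le Cw$ give $u_t\in L^2(0,T;H^{-1})$.

$(ii)$ By \eqref{symbol} and the Cauchy--Schwarz inequality,
\[
w\,|\hat z(\omega,t)|^2\le\frac Ct\,|\hat k_0(\omega)|^2,\qquad
w\,|\widehat{Df}(\omega,t)|^2\le C\int_0^t|\hat f(\omega,s)|^2\,ds .
\]
Integrating the second bound over $\omega$ gives \eqref{smooth}. Both transforms are
continuous in $t$ for almost every $\omega$, so the two bounds also give the
continuity statements by dominated convergence.
\end{proof}

For the nonlinear equation we add the following to the conventions of
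Section~\ref{sec:model}.

\begin{ass}\label{assP}
The function $p:\R\to\R$ is bounded and continuous, and $A_0,k_0\in L^2$.
\end{ass}

With $M:=e^{RT}\sup|p|$, Lemma~\ref{ratio} shows that
\begin{equation}\label{dom}
\cP(k)\in B:=\{g\in L^2(Q):\ |g(x,t)|\le M|A_0(x)|\ \text{a.e.}\}
\end{equation}
as soon as $\Gamma_\varepsilon*\phi(k)$ is finite almost everywhere. The set $B$ is
nonempty, bounded, closed and convex in $L^2(Q)$.

For $n=1$ we identify each $v\in H^1(\R)$ with its continuous representative. From
$v(x)^2=2\int_{-\infty}^xvv'$ we get
\begin{equation}\label{sup}
\sup_{x\in\R}|v(x)|\le\|v\|_{H^1(\R)} .
\end{equation}
In particular, for $n=1$ and any $k\in W(0,T)$, the function $\phi(k(t))$ is bounded
for almost every $t$, so \eqref{dom} holds. The next lemma is the core of the paper.

\begin{lemma}\label{key}
Let $n=1$ and let Assumption~\ref{assP} hold. Suppose that $f_j\rightharpoonup f$
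weakly in $L^2(Q)$, and put $u_j:=z+Df_j$ and $u:=z+Df$. Then
\begin{itemize}
\item[(i)] $u_j(x,t)\to u(x,t)$ for every $(x,t)\in\R\times(0,T]$,
\item[(ii)] $\cP(u_j)\to\cP(u)$ strongly in $L^2(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{smooth} and \eqref{sup}, the map $h\mapsto Dh(x,t)$ is a linear functional
on $L^2(Q)$ of norm at most $C$. Hence $(i)$ holds by the definition of weak
convergence.

Fix $t\in(0,T]$. The sequence $(f_j)$ is bounded in $L^2(Q)$ and $z(t)\in H^1(\R)$,
so $u_j(x,t)$ is bounded uniformly in $j$ and $x$. As $\phi$ is continuous,
$\phi(u_j(t))\to\phi(u(t))$ pointwise and boundedly. Dominated convergence gives
$\Gamma_\nu*\phi(u_j(t))\to\Gamma_\nu*\phi(u(t))$ pointwise for
$\nu\in\{\mu,\varepsilon\}$. The denominator of $r(u)$ is positive and $p$ is
continuous, so $\cP(u_j)\to\cP(u)$ pointwise. By \eqref{dom}, this convergence is
dominated by $M|A_0|\in L^2(Q)$, which proves $(ii)$.
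\end{proof}

We use Schauder's fixed point theorem in the following form: a continuous map of a
nonempty, closed and convex subset of a Banach space into itself has a fixed point
if its image is relatively compact \citep[Corollary~11.2]{gilbarg}.

\begin{theorem}\label{existence}
Let $n=1$ and let Assumption~\ref{assP} hold. Then \eqref{state} has a weak solution
$k\in W(0,T)$ for every $c\in L^2(Q)$.
\end{theorem}

\begin{proof}
Consider the map
\begin{equation}\label{theta}
\Theta:B\to B,\qquad\Theta(g):=\cP\big(z+D(g-c)\big).
\end{equation}
By Lemma~\ref{lin} and \eqref{dom}, the weak solutions of \eqref{state} are exactly
the functions $z+D(g-c)$ with $g=\Theta(g)$. By Lemma~\ref{key}, $\Theta$ is
continuous and sends weakly convergent sequences to strongly convergent ones. Every
sequence in $B$ has a weakly convergent subsequence, so $\Theta(B)$ is relatively
compact. Schauder's theorem provides a fixed point.
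\end{proof}

This is all that Section~\ref{sec:control} requires. The two supplements below
recover Theorem~3.1 and Lemma~3.5 of \citet{frerick}.

\begin{theorem}\label{unique}
Let $n\ge1$ and let Assumption~\ref{assP} hold. Suppose in addition that $\xi>0$,
that $A_0\in L^\infty(\R^n)$, and that $p$ and $\phi$ are Lipschitz continuous. Then
\eqref{state} has exactly one weak solution for every $c\in L^2(0,T;H^{-1})$.
\end{theorem}

\begin{proof}
Since $\phi(k)\le\phi(0)+C|k|$, the inclusion \eqref{dom} holds for all
$k\in W(0,T)$, and weak solutions again correspond to fixed points of
\eqref{theta}. For $u,v\in W(0,T)$ and $d:=\phi(u)-\phi(v)$ we have
\[
r(u)-r(v)=\frac{\Gamma_\mu*d-r(v)\,(\Gamma_\varepsilon*d)}
{\Gamma_\varepsilon*\phi(u)+\xi},
\]
so that $\|r(u)-r(v)\|_{L^2}\le\xi^{-1}(1+R)\|d\|_{L^2}\le C\|u-v\|_{L^2}$ at each
time. Moreover, $|\cP(u)-\cP(v)|\le C(|r(u)-r(v)|+|u-v|)$, because $A_0$, $p$ and
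$r$ are bounded and $p$ is Lipschitz continuous. With \eqref{smooth} we obtain a
constant $\lambda>0$ such that
\[
\|\Theta(g)(t)-\Theta(h)(t)\|_{L^2}^2\le\lambda\int_0^t\|g(s)-h(s)\|_{L^2}^2\,ds
\qquad\text{for }g,h\in B .
\]
Following \citet{bielecki}, we use the equivalent norm
$\|g\|_*^2:=\int_0^Te^{-2\lambda t}\|g(t)\|_{L^2}^2\,dt$ on $L^2(Q)$. Fubini's
theorem gives $\|\Theta(g)-\Theta(h)\|_*^2\le\frac12\|g-h\|_*^2$, so $\Theta$ is a
contraction of $B$ and has exactly one fixed point.
\end{proof}

\begin{remark}\label{continuous}
In Theorem~\ref{existence}, let $k_0$ also be bounded and continuous. Then every
weak solution $k$ is bounded and continuous on $\R\times[0,T]$. Indeed,
$k_t-\alpha k_{xx}\in L^2(Q)$ by \eqref{state}. Lemma~\ref{lin} with
$\beta=\delta=0$ therefore writes $k$ as the sum of
$\Gamma_{\sqrt{2\alpha t}}*k_0$ and an element of $C([0,T];H^1(\R))$, and both are
bounded and continuous up to $t=0$.
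\end{remark}

\section{The Planner's Problem -- Existence of an Optimal Control}\label{sec:control}

From now on $n=1$. We call a pair $(c,k)$ \emph{admissible} if $c\in\Uad$ and $k$ is
a weak solution of \eqref{state}. Given $\tau,\gamma,\rho_1,\rho_2>0$, the planner
minimizes $J(c,k):=F(c)+G(k)$ over all admissible pairs, where
\begin{align*}
F(c)&:=-\int_QU(c(x,t))\,e^{-\tau t-\gamma x^2}\,dx\,dt,\\
G(k)&:=\frac1{2\rho_1}\|k(T)-k_T\|_{L^2(\R)}^2
+\frac1{2\rho_2}\|\min\{0,k\}\|_{L^2(Q)}^2 .
\end{align*}
Besides the conventions of Section~\ref{sec:model}, our hypotheses are the
following.

\begin{itemize}
\item[(1)] \emph{The set of controls $\Uad\subset L^2(Q)$ is nonempty, bounded,
closed and convex.}
\item[(2)] \emph{Assumption~\ref{assP} holds, and $k_T\in L^2(\R)$.}
\item[(3)] \emph{The utility $U:\R\to[-\infty,\infty)$ is concave and upper
semicontinuous.}
\end{itemize}

These conditions follow from those of \citet[Theorem~4.1]{frerick}, where
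$\Uad\neq\emptyset$ and $k_T\in L^2(\R)$ are understood. That paper asks both $p$
and $U$ to be bounded and concave, which on all of $\R$ would make them constant. We
make no use of this: our $p$ need not be concave, and our $U$ need not be bounded. A
continuous concave utility given only on $[0,\infty)$ is covered by setting
$U=-\infty$ on the negative axis.

\begin{lemma}\label{lsc}
Under assumption $(3)$, the functional $F:L^2(Q)\to(-\infty,\infty]$ is well defined
and weakly lower semicontinuous.
\end{lemma}

\begin{proof}
Being concave, $U$ lies below an affine function $\ell$. With
$\sigma:=e^{-\tau t-\gamma x^2}$,
\[
F(c)=\int_Q(\ell-U)(c)\,\sigma\,dx\,dt-\int_Q\ell(c)\,\sigma\,dx\,dt .
\]
The second integral is affine and continuous in $c$, since
$\sigma\in L^1(Q)\cap L^2(Q)$. The function $\ell-U$ is nonnegative, convex and
lower semicontinuous. So the first integral is convex in $c$, and it is lower
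semicontinuous by Fatou's lemma along almost everywhere convergent subsequences. The
sublevel sets of $F$ are thus closed and convex, hence weakly closed.
\end{proof}

\begin{theorem}\label{main}
Let $n=1$ and assume $(1)$--$(3)$. Then there is an admissible pair
$(\overline c,\overline k)\in\Uad\times W(0,T)$ with
$J(\overline c,\overline k)\le J(c,k)$ for all admissible pairs $(c,k)$.
\end{theorem}

\begin{proof}
Admissible pairs exist by Theorem~\ref{existence}. Let $(c_j,k_j)$ be a minimizing
sequence and put $g_j:=\cP(k_j)\in B$, so that $k_j=z+D(g_j-c_j)$ by
Lemma~\ref{lin}. The sets $\Uad$ and $B$ are bounded, closed and convex in $L^2(Q)$.
After passing to a subsequence, we therefore have
\[
c_j\rightharpoonup\overline c\in\Uad,\qquad g_j\rightharpoonup\overline g\in B .
\]
Define $\overline k:=z+D(\overline g-\overline c)\in W(0,T)$. By
Lemma~\ref{key}$(ii)$, $g_j=\cP(k_j)\to\cP(\overline k)$ in $L^2(Q)$. Hence
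$\overline g=\cP(\overline k)$, and the pair $(\overline c,\overline k)$ is
admissible.

By Lemma~\ref{key}$(i)$, $k_j\to\overline k$ at every point of $Q$ and at every
point of $\R\times\{T\}$. Fatou's lemma for the two terms of $G$, together with
Lemma~\ref{lsc} for $F$, gives
\[
J(\overline c,\overline k)\le\liminf_{j\to\infty}F(c_j)+\liminf_{j\to\infty}G(k_j)
\le\lim_{j\to\infty}J(c_j,k_j)=\inf J .\qedhere
\]
\end{proof}

The minimum is finite as soon as $F(c)<\infty$ for one $c\in\Uad$. This is the case
if $U$ is bounded, or if $U$ is real valued and $\Uad$ contains a bounded function.
Under the additional hypotheses of Theorem~\ref{unique}, the optimal state is
determined by $\overline c$. If $k_0$ is bounded and continuous, then so is
$\overline k$, by Remark~\ref{continuous}.

In economic terms, an optimal consumption plan exists however large or irregular the
initial capital $k_0\in L^2(\R)$ is. Since the states converge pointwise, the same
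proof also applies when $k\ge0$ and $k(T)\ge k_T$ are imposed as constraints,
provided that at least one admissible pair satisfies them.

\end{document}
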